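\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{tikz}
\usepackage[bookmarks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\zo}{\{0,1\}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\DISJ}{\mathrm{DISJ}}
\newcommand{\msb}{\mathrm{top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On sublinear Arthur-Merlin protocols for inner product and disjointness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romashchenko and Zimand~\cite{RZ19} proved that an Arthur-Merlin (AM) communication protocol for bitwise XOR is essentially no better than the trivial one, provided that few of its rectangles overlap. They left open what can be gained from heavy overlap. We show that it gives a polynomial saving for the two standard hard problems of communication complexity. There is an absolute constant $\delta>0$ (we obtain $\delta=10^{-10}$) such that inner product and disjointness on $n$ bits, and even the exact size of the intersection, have bounded-error AM protocols of cost $O(n^{1-\delta})$. Merlin sees all the coins before he sends his single message. To our knowledge, no $o(n)$ bound was known for these problems in this model. It also follows that inner product modulo $2$ can be approximated, with any constant error, by a DNF of parities of size $2^{O(n^{1-\delta})}$, whereas exact computation requires size $2^{\Omega(n)}$.
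\end{abstract}

\section{Introduction}

Suppose that Alice has an $n$-bit string $x$ and Bob has an $n$-bit string $y$. Merlin, who knows both strings and cannot be trusted, declares that their bitwise XOR is $z$. He can prove that position $i$ of $z$ is right by revealing $x_i$, so $2n$ bits suffice in all. But he does not have to prove every position. Let $w$ be a random string that all three parties see. We ask for proofs only at the positions where $z$ agrees with $w$, and we insist that there are about $n/2$ such positions (see Figure~\ref{f:count}).

\begin{figure}[h]
\centering
\begin{tikzpicture}
\fill[gray!25] (0,0) rectangle (5.5,0.8);
\fill[gray!70] (5.5,0) rectangle (6.3,0.8);
\draw[thick] (0,0) rectangle (11,0.8);
\draw[thick] (5.5,0) -- (5.5,0.8);
\node at (2.75,0.4) {\footnotesize proved};
\node at (5.9,0.4) {\footnotesize lies};
\node at (8.65,0.4) {\footnotesize true, but not proved};
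\draw[<->] (0,1.05) -- (5.5,1.05) node[midway,above] {\footnotesize $z$ agrees with $w$};
\draw[<->] (5.5,1.05) -- (11,1.05) node[midway,above] {\footnotesize $z$ differs from $w$};
\draw[<->] (0,-0.25) -- (6.3,-0.25) node[midway,below] {\footnotesize $x\oplus y$ agrees with $w$};
\end{tikzpicture}
\caption{Every lie is one more agreement between the true string and $w$}
\label{f:count}
\end{figure}

If Merlin lies at an unproved position, then $x\oplus y$ agrees with $w$ there. Typically $x\oplus y$ has only $n/2+O(\sqrt n)$ agreements with $w$, and the proved positions account for almost all of them. This leaves room for $O(\sqrt n)$ lies, which a short hash detects. The cost drops to $3n/2+o(n)$; the details are in Section~\ref{s:xor}.

This is an \emph{Arthur-Merlin (AM) protocol}: the coins are tossed in public, Merlin sends one message, and Alice and Bob check it deterministically. Once the coins are fixed, the inputs on which a given message is accepted form a combinatorial rectangle. The \emph{thickness} of the protocol is the largest number of these rectangles that have a common point. From an inequality for Kolmogorov complexity, Romashchenko and Zimand derived the following bound.

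\begin{theorem}[\cite{RZ19}, Section 5]
\label{t:rz}
An AM protocol of thickness $\rho$ that computes $x\oplus y$ with error $1/3$ has cost at least $2n-\log\rho-O(\log n)$.
\end{theorem}

They left open whether thick protocols can beat the trivial one. The example shows that they can. For XOR the gain is at most a factor of about $2$, because the output has $n$ bits. The more important question concerns boolean functions, and first of all the inner product $\IP_n(x,y)=\sum_i x_iy_i \bmod 2$ and the disjointness predicate $\DISJ_n$. Both need $\Omega(n)$ bits with randomness alone, and also with nondeterminism alone (see~\cite{KN97}). Do they still need $\Omega(n)$ bits when the two resources are combined?

Most work on this question has aimed at lower bounds. For a long time these were available only for weakened forms of AM~\cite{Kla03,GPW16,Gav21}, several of which restrict the thickness; see also~\cite{Kla11,GPW18}. Recently, Cao, Qi and Wang~\cite{CQW26} and Kominers and Thaler~\cite{KT26} showed that inner product lies outside the communication polynomial hierarchy, and the second of these papers gives the lower bound $\Omega(\sqrt n)$ for its AM complexity (see~\cite[Section 1.1]{Wun26}).

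As for upper bounds, Aaronson and Wigderson~\cite{AW09} found Merlin-Arthur protocols of cost $O(\sqrt n\log n)$ for both functions. These protocols use coins that Merlin does not see when he speaks. The standard way of making such coins public squares the cost. This is harmless when one defines polylogarithmic complexity classes, but here it loses the entire saving. To our knowledge, no AM protocol of cost $o(n)$ was known for either function.

\medskip
\textbf{Our contributions.} We show that the answer to the above question is negative, by a polynomial margin.

\begin{theorem}[Main result; a more general form is Theorem~\ref{t:full}]
\label{t:intro}
There is an absolute constant $\delta>0$ such that the integer $\sum_i x_iy_i$, for $x,y\in\zo^n$, can be computed with error $1/3$ by an AM protocol of cost $O(n^{1-\delta})$. In particular, this bound holds for $\IP_n$ and for $\DISJ_n$.
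\end{theorem}

We obtain $\delta=10^{-10}$, and the hidden constant is enormous. So the theorem shows that the exponent is smaller than $1$, but it does not determine the exponent, which may well be $1/2$.

The proof rests on an inequality, established in Section~\ref{s:main}, which says that an inner product of length $kb$ can be certified by certifying at most $0.88k$ inner products of length $b$, with a somewhat smaller error. Here $k$ is a large constant. In Section~\ref{s:upper} we apply the inequality recursively, so that the constant savings multiply.

The rectangles that we use for $\IP_n$ are affine subspaces of $\F_2^{2n}$. In Section~\ref{s:dnf} we deduce that $\IP_n$ can be approximated, with any constant error, by a DNF of parities of size $2^{O(n^{1-\delta})}$. Thus the known $2^{\Omega(n)}$ lower bound for these circuits does not extend to the average case.

Several ingredients come from earlier work. Proving only the positive answers, and trusting the others because the number of positive answers is known, is the idea of inductive counting~\cite{Imm88,Sze88}. Its statistical version is due to Feigenbaum and Fortnow~\cite{FF93}. Our opening example is close to the coding construction of Alon, Moitra and Sudakov~\cite[Section 2.2]{AMS12}. Checking inner products with low-degree extensions is the method of~\cite{AW09}, and Lemma~\ref{l:approx} is a form of the set-size protocol of Goldwasser and Sipser~\cite{GS86}. What is new is the way in which counting and encoding are interleaved; see Remark~\ref{r:idea}.

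\section{Prerequisites, notation, and three lemmas}
\label{s:basics}

Logarithms are in base $2$, and $[k]=\{1,\ldots,k\}$. We write $|x|$ for the number of ones in a binary string $x$, and $\ip{x}{y}=\sum_i x_iy_i$. For binary strings this sum is an integer. For vectors over $\Z_{2^j}$, the ring of integers modulo $2^j$, it is an element of that ring.

\subsection{Arthur-Merlin protocols}

A rectangle in $X\times Y$ is a product of a subset of $X$ and a subset of $Y$. It may be empty.

\begin{definition}
\label{d:am}
An AM protocol over a finite domain $X\times Y$ consists of a random variable $r$ with finitely many values (the \emph{coins}) and, for each value of $r$, a finite set of \emph{messages}. Each message has a rectangle and a \emph{color}.
\begin{enumerate}
\item A message is \emph{accepted} on $(x,y)$ if its rectangle contains $(x,y)$.
\item The coins are \emph{good} for $(x,y)$, with respect to a function $f$, if some message is accepted on $(x,y)$ and every accepted message has color $f(x,y)$.
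\item The protocol \emph{computes $f$ with error $\epsilon$} if, for every $(x,y)$, the coins are good with probability at least $1-\epsilon$.
\item The \emph{cost} is the logarithm of the largest number of messages, over all $r$. The \emph{thickness} is the largest number of accepted messages, over all $r$ and $(x,y)$.
\item If $X$ and $Y$ are abelian groups, the protocol is \emph{linear} if each nonempty rectangle is a product of two cosets of subgroups.
\end{enumerate}
\end{definition}

For boolean $f$, the messages of color $1$ form an AM protocol for $f$ in the usual sense~\cite{GPW18}, and those of color $0$ form one for its negation. Our requirements are also stronger than those in~\cite{RZ19}, where only one selected rectangle has to give the right answer. (To get a cover of the whole domain, as in that paper, add the rectangle $X\times Y$.)

We describe protocols by listing the parts of Merlin's message and the checks made on them. Each check involves at most one of $x$ and $y$, so the inputs that pass all checks form a rectangle. A part of the message can be a message of another protocol, run on a pair $(\phi(x),\psi(y))$, where the maps $\phi,\psi$ are determined by the earlier parts. A preimage of a coset under a homomorphism, and an intersection of cosets, is a coset or is empty. Hence the new protocol is linear if it accesses $x$ and $y$ only through linear subprotocols, and the maps $\phi,\psi$ are homomorphisms.

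\begin{lemma}
\label{l:amplify}
If $f$ has a protocol of cost $c$ with error $1/16$, then for every integer $s\geq1$ it has a protocol of cost at most $s(c+1)$ with error $2^{-s}$. If the first protocol is linear, so is the second.
\end{lemma}
\begin{proof}
Let $t$ be the largest odd integer not exceeding $s$, and take $t$ independent copies of the protocol. Merlin chooses $(t+1)/2$ copies and sends a message for each. These messages must have the same color, which is the output. The cost is at most $t+tc$. The new coins are good whenever a majority of the copies have good coins. This fails with probability at most $2^t\,16^{-(t+1)/2}=2^{-t-2}\leq2^{-s}$.
\end{proof}

\subsection{Polynomials and random lists}

We need the basic properties of Reed-Muller codes, over a ring. Let $Q=\Z_{2^j}$. A function $\zo^m\to Q$ has \emph{degree at most $d$} if it is a $Q$-linear combination of multilinear monomials of degree at most $d$. The product of two such functions has degree at most $2d$.

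\begin{lemma}
\label{l:rm}
Let $0\leq d\leq m$ and $B=\{u\in\zo^m : |u|\leq d\}$.
\begin{itemize}
\item[(1)] Every function $B\to Q$ has a unique extension to $\zo^m$ of degree at most $d$. The extension depends linearly on the function.
\item[(2)] A nonzero function of degree at most $d$ is nonzero on at least $2^{m-d}$ points.
\end{itemize}
\end{lemma}
\begin{proof}
Index the monomials of degree at most $d$ by the points $v\in B$. The value of monomial $v$ at $u\in B$ is $1$ if $v\leq u$ coordinatewise, and $0$ otherwise. When $B$ is ordered by weight, these values form a triangular matrix with ones on the diagonal, which is invertible over $Q$. This proves (1). The case $d=m$ shows that a multilinear polynomial with a nonzero coefficient is a nonzero function.

For (2), take a monomial of largest degree among those with a nonzero coefficient. There are at least $2^{m-d}$ ways to fix the variables outside it. None of them changes its coefficient, so each leaves a nonzero function.
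\end{proof}

In the opening example Merlin could lie in about $\sqrt n$ of the $n$ positions. That is too many for the code we will use. We therefore let him choose $w$ from a long random list, and demand an unusually large agreement. The best agreement on the list is much more concentrated than the agreement with a single random word.

\begin{lemma}
\label{l:list}
Let $\ell,\sigma\geq1$ be integers and $\tau=\lceil0.55\ell\rceil$. There is a random set $W\subseteq\zo^\ell$ such that, for every $a\in\zo^\ell$, both of the following hold with probability at least $1-3\cdot2^{-\sigma}$:
\begin{itemize}
\item[(1)] at least one and at most $4^\sigma$ words of $W$ agree with $a$ in $\tau$ or more positions;
\item[(2)] no word of $W$ agrees with $a$ in $\tau+8\sigma$ or more positions.
\end{itemize}
\end{lemma}
When (1) and (2) hold, we say that $W$ \emph{fits} $a$.
\begin{proof}
Let $p_i$ be the probability that a uniform word agrees with $a$ in at least $i$ positions; it does not depend on $a$. Form $W$ from $M=\lceil\sigma/p_\tau\rceil$ independent uniform words. Then $\sigma\leq Mp_\tau\leq2\sigma\leq2^\sigma$. The probability that no word has $\tau$ agreements is at most $e^{-\sigma}$. By Markov's inequality, the probability that more than $4^\sigma$ words have them is at most $2^{-\sigma}$.

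For $i\geq\tau$ we have $\binom{\ell}{i+1}\leq\frac9{11}\binom{\ell}{i}$. Since $(9/11)^8<1/4$, it follows that $p_{\tau+8\sigma}\leq4^{-\sigma}p_\tau$. So (2) fails with probability at most $Mp_\tau4^{-\sigma}\leq2^{-\sigma}$.
\end{proof}

\section{The main inequality}
\label{s:main}

Let $c_j(n,s)$ be the least cost of a linear protocol that computes $\ip{x}{y}$, for $x,y\in\Z_{2^j}^n$, with error $2^{-s}$. Merlin can send both inputs, so
\begin{equation}
\label{e:trivial}
c_j(n,s)\leq2jn, \qquad\text{and in particular } c_0(n,s)=0.
\end{equation}
Padding with zeros shows that $c_j(n,s)$ is nondecreasing in $n$. A reader who is interested only in $\IP_n$ can take $j=1$ throughout.

We fix the constants
\[
m=1200^2,\qquad d=\frac{m-60}{2},\qquad B=\{u\in\zo^m:|u|\leq d\},
\]
and we put $k=2|B|$ and $N=2^m-|B|$. The number $2^m-k$ counts the points whose weight is strictly between $d$ and $m-d$. These form $59$ layers, each of size at most $2^m/\sqrt m$. Hence
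\begin{equation}
\label{e:sizes}
0.95\cdot2^m\leq k\leq2^m \qquad\text{and}\qquad 2^{m-1}\leq N=2^m-k/2\leq0.56k.
\end{equation}

\begin{theorem}
\label{t:main}
For all integers $b,j\geq1$ and $1\leq s\leq3\cdot10^8$,
\begin{equation}
\label{e:main}
c_j(kb,s)\leq0.88k\cdot c_j(b,s+m+4)+2k\cdot c_{j-1}(b,s+m+4)+4kj.
\end{equation}
\end{theorem}

\begin{remark}
\label{r:idea}
Here is the idea, for $j=1$ and with rounded numbers. Split the inputs into $k$ blocks, and let Merlin declare the inner product of each block. By counting, he can establish almost all of these values while proving only half of them. But a single lie changes the sum. Unlike for XOR, hashing is not cheap now, because a parity check on the values is itself a long inner product. One can first encode the blocks by a low-degree extension, as in~\cite{AW09}. Multiplication doubles the degree, so this takes $2k$ blocks, and proving half of them gains nothing.

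We therefore encode \emph{after} counting. Merlin first proves $k/2$ values. Only the other $k/2$ blocks are encoded, which creates $k/2$ new blocks. We count again on the new blocks, so he proves $k/4$ of them. The code detects the few lies that remain, and the total is $3k/4$. The new blocks depend on Merlin's message, so the second count has to be sound for every choice that he can make. This is affordable because the first count leaves him few choices.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $Q=\Z_{2^j}$, $\sigma_1=s+3$ and $\sigma_2=10m\sigma_1$. Since $\sigma_2<5\cdot10^{15}$, we have
\begin{equation}
\label{e:sigma}
8\sigma_1+10\sigma_2<2^{60} \qquad\text{and}\qquad 800\sigma_1\leq800\sigma_2\leq N\leq k.
\end{equation}
An \emph{instance} is a pair of vectors in $Q^b$, and its \emph{value} is their inner product. For $z\in Q$, let $\msb(z)$ be the most significant of the $j$ binary digits of $z$. Fix linear protocols $\Pi$ and $\Pi'$ that attain
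\[
c=c_j(b,s+m+4)\qquad\text{and}\qquad c'=c_{j-1}(b,s+m+4).
\]
We run $\Pi'$ on an instance by first reducing it modulo $2^{j-1}$.

\medskip
\emph{The batch test.} This test has a parameter $\sigma$ and is applied to $\ell\geq800\sigma$ instances, whose values we denote $z_1,\ldots,z_\ell$. Let $\tau=\lceil0.55\ell\rceil$. The coins are a set $W$ from Lemma~\ref{l:list} and, for each $i\in[\ell]$, coins for a copy of $\Pi$ and for a copy of $\Pi'$. All of these are independent. Merlin's message has the following parts.
\begin{itemize}
\item \emph{Declarations} $\tilde z_1,\ldots,\tilde z_\ell\in Q$ and a word $w\in W$. They define the set
\[
A=\{i\in[\ell]:\msb(\tilde z_i)=w_i\},
\]
which must satisfy $\tau\leq|A|\leq0.56\ell$.
\item For each $i\in A$, a message of the $i$-th copy of $\Pi$. It must have color $\tilde z_i$ and be accepted on instance $i$.
\item For each $i\notin A$, a message of the $i$-th copy of $\Pi'$. It must have color $\tilde z_i\bmod2^{j-1}$ and be accepted on instance $i$.
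\end{itemize}
The cost of the test is at most
\begin{equation}
\label{e:batchcost}
\ell\,(0.56c+c'+j+1).
\end{equation}
Call an index $i$ \emph{faulty} if the coins of at least one of its two copies are not good for instance $i$. For fixed instances, the indices are faulty independently, each with probability at most
\begin{equation}
\label{e:fault}
2\cdot2^{-(s+m+4)}=2^{-m-\sigma_1}.
\end{equation}

\begin{claim}
\label{c:batch}
Suppose that $W$ fits the word $a=\msb(z_1)\ldots\msb(z_\ell)$ and that exactly $e$ indices are faulty.
\begin{itemize}
\item[(1)] Every accepted message has fewer than $8\sigma+2e$ wrong declarations.
\item[(2)] If $e=0$, then some accepted message has no wrong declaration.
\item[(3)] If $e=0$, then in every accepted message the declarations in $A$ are right, and at most $4^\sigma\ell^{8\sigma}$ different sets $A$ occur in accepted messages.
\end{itemize}
\end{claim}
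\begin{proof}[Proof of the claim]
Take an accepted message, and let $E$ be the set of non-faulty indices with a wrong declaration. If $i\in A$ is not faulty, then $\tilde z_i=z_i$, and so $a_i=w_i$. In particular, $E$ is disjoint from $A$. If $i\in E$, then $\tilde z_i\equiv z_i\pmod{2^{j-1}}$, so $\msb(\tilde z_i)\neq a_i$. Also $\msb(\tilde z_i)\neq w_i$, because $i\notin A$. These are bits, so $a_i=w_i$ again.

Thus $w$ agrees with $a$ in at least $\tau-e+|E|$ positions. Since $W$ fits $a$, we get $|E|<8\sigma+e$. Adding the faulty indices gives (1).

For (2), Merlin declares the true values and takes a word $w\in W$ with at least $\tau$ agreements with $a$. Then $\tau\leq|A|\leq\tau+8\sigma-1\leq0.55\ell+8\sigma\leq0.56\ell$. The required messages of $\Pi$ and $\Pi'$ exist because no index is faulty.

For (3), we have already seen that the declarations in $A$ are right. So $w$ has at least $\tau$ agreements with $a$, which leaves at most $4^\sigma$ choices for $w$. Each wrong declaration equals $z_i+2^{j-1}$, so the declarations are determined by $E$. As $|E|<8\sigma$, there are at most $\ell^{8\sigma}$ choices for $E$. The word and the declarations determine $A$.
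\end{proof}

\emph{The protocol.} Split $x,y\in Q^{kb}$ into $k$ blocks of length $b$. This gives instances $(x^{(i)},y^{(i)})$, $i\in[k]$, whose values add up to $\ip{x}{y}$.

For each set $S\subseteq[k]$ with $|S|\leq k/2=|B|$, fix in advance an injection $\iota_S:S\to B$. Define a function $B\to Q^b$ which is $x^{(i)}$ at $\iota_S(i)$, for $i\in S$, and is zero elsewhere. Let $X_S:\zo^m\to Q^b$ be its extension of degree at most $d$, obtained by applying Lemma~\ref{l:rm}(1) to each coordinate. Define $Y_S$ from $y$ in the same way. For each $u$, the vector $X_S(u)$ is a linear function of $x$, and $Y_S(u)$ is a linear function of $y$. The function
\[
P_S(u)=\ip{X_S(u)}{Y_S(u)}
\]
has degree at most $2d=m-60$.

The protocol uses two batch tests with independent coins. Merlin sees all the coins, and sends his messages for both tests at once.
\begin{enumerate}
\item The first test has parameter $\sigma_1$ and is applied to the $k$ instances $(x^{(i)},y^{(i)})$. Let $S$ be the complement in $[k]$ of its set $A$. Note that $|S|\leq0.45k$.
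\item The second test has parameter $\sigma_2$ and is applied to the $N$ instances $(X_S(u),Y_S(u))$, $u\notin B$. The same coins are used whatever $S$ is.
\item Define $\tilde P:\zo^m\to Q$ as follows. At $\iota_S(i)$ it is the $i$-th declaration of the first test. On the rest of $B$ it is zero. At $u\notin B$ it is the declaration for $u$ in the second test. The parties check that $\tilde P$ has degree at most $2d$.
\end{enumerate}
The color of the message is the sum of the $k$ declarations of the first test.

By~\eqref{e:sigma}, both tests satisfy $\ell\geq800\sigma$. The inputs are accessed only through $\Pi$ and $\Pi'$, applied to linear images of $x$ and $y$, so the protocol is linear. By~\eqref{e:sizes} and~\eqref{e:batchcost}, its cost is at most
\[
1.56k\,(0.56c+c'+j+1)\leq0.88kc+2kc'+4kj.
\]

\emph{The error.} Fix $(x,y)$. We define three events.

Let ${\cal E}_1$ be the event that in the first test the list fits the top bits of the true values and no index is faulty. By Lemma~\ref{l:list}, the bound~\eqref{e:fault} and $k\leq2^m$, it fails with probability at most $4\cdot2^{-\sigma_1}$.

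Fix coins of the first test for which ${\cal E}_1$ holds. Let ${\cal S}$ be the family of sets $S$ that arise from accepted messages of the first test. By Claim~\ref{c:batch}(3),
\[
|{\cal S}|\leq4^{\sigma_1}k^{8\sigma_1}\leq2^{9m\sigma_1}.
\]
By Claim~\ref{c:batch}(2), we can fix an accepted message of the first test with no wrong declaration; let $S_0\in{\cal S}$ be its set. Neither ${\cal S}$ nor $S_0$ depends on the coins of the second test. The next two probabilities are taken over those coins.

Let ${\cal E}_2$ be the event that, for every $S\in{\cal S}$, the list of the second test fits the top bits of $(P_S(u))_{u\notin B}$, and fewer than $\sigma_2$ indices are faulty for the instances defined by $S$. For one set $S$, the probability of having at least $\sigma_2$ faulty indices is at most
\[
\binom{N}{\sigma_2}2^{-(m+\sigma_1)\sigma_2}\leq2^{-\sigma_2}.
\]
Together with Lemma~\ref{l:list}, this shows that ${\cal E}_2$ fails with probability at most
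\[
2^{9m\sigma_1}\cdot4\cdot2^{-\sigma_2}=4\cdot2^{-m\sigma_1}\leq2^{-\sigma_1}.
\]

Let ${\cal E}_3$ be the event that no index of the second test is faulty for the instances defined by $S_0$. By~\eqref{e:fault}, it fails with probability at most $2^{-\sigma_1}$.

All three events hold with probability at least $1-6\cdot2^{-\sigma_1}>1-2^{-s}$. It remains to see that the coins are then good for $(x,y)$.

First, some message is accepted. Merlin uses the message fixed above for the first test. By ${\cal E}_2$, ${\cal E}_3$ and Claim~\ref{c:batch}(2), he can pass the second test with true declarations. Then $\tilde P=P_{S_0}$, and the degree check is passed.

Second, take any accepted message. Its set $S$ belongs to ${\cal S}$. By Claim~\ref{c:batch}(1), there are fewer than $8\sigma_1$ wrong declarations in the first test and fewer than $10\sigma_2$ in the second. So, by~\eqref{e:sigma}, the function $\tilde P-P_S$ is nonzero on fewer than $2^{60}$ points. It has degree at most $m-60$, and Lemma~\ref{l:rm}(2) implies that it is zero. Hence the declarations of the first test are right on $S$. They are right outside $S$ by Claim~\ref{c:batch}(3). Therefore the color of the message is $\ip{x}{y}$.
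\end{proof}

\section{Upper bounds for inner product and disjointness}
\label{s:upper}

Each use of inequality~\eqref{e:main} saves a constant factor and adds a constant to $s$. By Lemma~\ref{l:amplify}, the cost grows only linearly with $s$. After enough steps the saving is larger than the price of restoring the error, and we can start again.

\begin{theorem}
\label{t:mod}
Let $\gamma=6\cdot10^{-9}$. There is an absolute constant $C$ such that, for all integers $n,s\geq1$ and $j\geq0$,
\[
c_j(n,s)\leq C\cdot128^j\cdot s\,n^{1-\gamma}.
\]
In particular, $\IP_n$ has a linear protocol of cost $O(s\,n^{1-\gamma})$ with error $2^{-s}$.
\end{theorem}
\begin{proof}
Define
\[
\Phi(n,s)=2+\sup_{j\geq0}128^{-j}c_j(n,s).
\]
By~\eqref{e:trivial}, this is finite and $\Phi(1,4)\leq3$. Multiply~\eqref{e:main} by $128^{-j}$. Since $0.88+2/128\leq0.9$ and $4j\leq128^j$, we obtain, for $s\leq3\cdot10^8$,
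\begin{equation}
\label{e:phi}
\begin{aligned}
\Phi(kb,s)&\leq2+0.9k\,\bigl(\Phi(b,s+m+4)-2\bigr)+k\\
&\leq0.9k\,\Phi(b,s+m+4).
\end{aligned}
\end{equation}
Lemma~\ref{l:amplify} gives $c_j(b,s)\leq s(c_j(b,4)+1)$, and therefore $\Phi(b,s)\leq s\,\Phi(b,4)$ for $s\geq2$.

Let $K=k^{200}$ and $s^*=4+200(m+4)$, so that $s^*<3\cdot10^8$. We apply~\eqref{e:phi} $200$ times, starting with $s=4$. As $0.9^{200}<8\cdot10^{-10}$, we get
\[
\Phi(Kb,4)\leq0.9^{200}K\,\Phi(b,s^*)\leq0.9^{200}s^*K\,\Phi(b,4)\leq\frac K4\,\Phi(b,4).
\]
Next, $\gamma\log K\leq200m\gamma<2$, which means that $K/4\leq K^{1-\gamma}$. By induction, $\Phi(K^i,4)\leq3K^{i(1-\gamma)}$ for all $i\geq0$. Rounding $n$ up to a power of $K$ gives $\Phi(n,4)\leq3Kn^{1-\gamma}$, and so $c_j(n,4)\leq3K\cdot128^jn^{1-\gamma}$. One more use of Lemma~\ref{l:amplify} finishes the proof.
\end{proof}

Because of the factor $128^j$, the modulus can only be a small power of $n$. To find the integer $\ip{x}{y}$, we combine its residue with a rough estimate. The estimate uses the idea of Goldwasser and Sipser~\cite{GS86}; Chen and Wang~\cite{CW19} use the same idea to approximate inner products within a constant factor.

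\begin{lemma}
\label{l:approx}
For all integers $1\leq g\leq n$, there is a protocol of cost $O(n/g+\log n)$ over $\zo^n\times\zo^n$, with integer colors, that has the following property. For every $(x,y)$, with probability at least $31/32$, some message of color $\ip{x}{y}$ is accepted, and the color of every accepted message differs from $\ip{x}{y}$ by less than $g$.
\end{lemma}
\begin{proof}
Append $n$ ones and $n$ zeros to both strings. Let $T_1\subseteq[3n]$ be the set of positions where both extended strings have a one, and let $T_0$ be its complement. Then $|T_1|=n+\ip{x}{y}$ and $|T_0|=2n-\ip{x}{y}$, and both numbers are between $n$ and $2n$.

Let $\ell=\lceil30n/g\rceil$. For $n\leq v\leq3n$, let $M(v)=\lceil5(3n/v)^\ell\rceil$. This is nonincreasing in $v$ and is at most $6(3n/v)^\ell$. The coins are a sequence of $M(n)$ independent uniform tuples in $[3n]^\ell$. Merlin sends a color $z\in\{0,\ldots,n\}$. He points to a tuple among the first $M(n+z)$ with all its entries in $T_1$, and to a tuple among the first $M(2n-z)$ with all its entries in $T_0$. To allow this to be checked, he also sends the bits of both extended strings at these entries, and each party verifies its own bits. The cost is $O(\ell+\log n)$.

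Let $T$ be $T_0$ or $T_1$. The probability that none of the first $M(|T|)$ tuples lies in $T^\ell$ is at most $e^{-5}$. The probability that one of the first $M(|T|+g)$ tuples lies in $T^\ell$ is at most
\[
6\left(\frac{|T|}{|T|+g}\right)^{\ell}\leq6\left(1-\frac g{3n}\right)^{\ell}\leq6e^{-10}.
\]
With probability at least $1-2(e^{-5}+6e^{-10})>31/32$, none of these four events occurs. In that case Merlin has an accepted message with $z=\ip{x}{y}$. If $z\geq\ip{x}{y}+g$, he has no suitable tuple for $T_1$, and if $z\leq\ip{x}{y}-g$, he has none for $T_0$.
\end{proof}

\begin{theorem}
\label{t:full}
Let $\delta=10^{-10}$. Let $f$ be a function on $\zo^n\times\zo^n$ whose value is determined by the integers $|x|$, $|y|$ and $\ip{x}{y}$. For every integer $s\geq1$, there is an AM protocol of cost $O(s\,n^{1-\delta})$ that computes $f$ with error $2^{-s}$. The implied constant is absolute.
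\end{theorem}
\begin{proof}
Let $j=\lfloor(\gamma/8)\log n\rfloor$ and $g=2^j$. Merlin sends $|x|$ and $|y|$, which Alice and Bob check. He also sends a message of some color $z$ for the protocol in Lemma~\ref{l:approx}, and a message of color $z\bmod g$ for the protocol in Theorem~\ref{t:mod} with error $1/32$. The output is the value of $f$ determined by $|x|$, $|y|$ and $z$. (If no input has these three parameters, the message is rejected.)

With probability at least $15/16$, both subprotocols behave as promised. Then $z=\ip{x}{y}$ can be accepted. Any accepted $z$ is congruent to $\ip{x}{y}$ modulo $g$ and differs from it by less than $g$, so it equals $\ip{x}{y}$. The cost is
\[
O\bigl(g^7n^{1-\gamma}+n/g+\log n\bigr)=O\bigl(n^{1-\gamma/8}\bigr),
\]
and $\gamma/8>\delta$. Lemma~\ref{l:amplify} reduces the error to $2^{-s}$.
\end{proof}

This proves Theorem~\ref{t:intro}. The functions in Theorem~\ref{t:full} are exactly those that do not change when the same permutation is applied to the coordinates of $x$ and of $y$. Besides disjointness, they include the exact Hamming distance, and the inner product of binary strings modulo any number.

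\subsection{Comparison with earlier techniques}

Suppose that a Merlin-Arthur protocol has a proof of $a\geq1$ bits and a verification that uses $v\geq1$ bits. To let Merlin see the coins, one repeats the verification $O(a)$ times and takes a union bound over all proofs. The resulting cost is of order $av$. For $\IP_n$ and $\DISJ_n$, Klauck's argument~\cite{Kla03} shows that $av=\Omega(n)$, so no choice of the Merlin-Arthur protocol gives a sublinear bound in this way. Our protocol also takes a union bound over Merlin's choices, in the event ${\cal E}_2$. However, the union is over at most $2^{9m\sigma_1}$ sets, and $9m\sigma_1$ is far smaller than the number $k$ of declarations.

Large thickness cannot be avoided. This follows from a standard discrepancy argument, which we include for completeness; see~\cite{GPW16,Gav21} for bounds under weaker restrictions.

\begin{claim}
\label{c:thin}
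Let $n\geq4$. If a protocol of cost $c$ and thickness $\rho$ computes $\IP_n$ with error $1/3$, then $\rho(c+1)\geq n/2-3$.
\end{claim}
\begin{proof}
Fix coins that are good for at least $2/3$ of the inputs. Let $U$ be the indicator function of the union of the rectangles of color $1$, and let $\chi=2\,\IP_n-1$. Under the uniform distribution,
\[
\mathbb{E}[U\chi]=\Pr[\IP_n=1]-\Pr[U\neq\IP_n]\geq\tfrac12-2^{-n-1}-\tfrac13\geq\tfrac18.
\]
Any $\rho+1$ of the rectangles have an empty intersection. By inclusion-exclusion, $U$ is a signed sum of at most $2^{\rho(c+1)}$ indicators of rectangles. By Lindsey's lemma (see~\cite{KN97}), $|\mathbb{E}[R\chi]|\leq2^{-n/2}$ for every such indicator $R$. Hence $2^{\rho(c+1)-n/2}\geq1/8$.
\end{proof}

So $\IP_n$ has linear complexity for protocols of constant thickness, and sublinear complexity for general protocols. A restriction on thickness can therefore change the complexity of a natural boolean function by a polynomial factor.

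\section{Application to DNFs of parities}
\label{s:dnf}

A DNF of parities is an OR of ANDs of affine functions over $\F_2$. It accepts a union of affine subspaces, and its size is the number of these subspaces. Computing $\IP_n$ exactly in this model requires size $2^{\Omega(n)}$; see Cohen and Shinkar~\cite{CS16}. The size needed to \emph{approximate} $\IP_n$ has been studied by Ezra and Rothblum~\cite{ER22}, who relate it to AM protocols, and by Huang, Ivanov and Viola~\cite{HIV22}, who relate it to constant-depth circuits with parities at the inputs. For ordinary DNFs and the parity function, Blais and Tan~\cite{BT15} showed that approximation improves the constant in the exponent. Here the exponent becomes sublinear.

\begin{theorem}
\label{t:dnf}
For every integer $s\geq1$ and every distribution $\mu$ on $\zo^n\times\zo^n$, there is a DNF of parities of size $2^{O(s\,n^{1-\gamma})}$ that agrees with $\IP_n$ with probability at least $1-2^{-s}$ under $\mu$. The same holds for the negation of $\IP_n$.
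\end{theorem}
\begin{proof}
Take the protocol in Theorem~\ref{t:mod} with $j=1$. By averaging, some value of the coins is good for a set of inputs of measure at least $1-2^{-s}$. The protocol is linear, so its nonempty rectangles are affine subspaces of $\F_2^{2n}$. On the inputs for which the coins are good, the union of the rectangles of color $1$ computes $\IP_n$, and the union of those of color $0$ computes its negation.
\end{proof}

For example, with $s=\lceil n^{\gamma/2}\rceil$ the size is still $2^{o(n)}$, and the circuit is wrong on at most a $2^{-n^{\gamma/2}}$ fraction of the inputs.

\section{A thick protocol for bitwise XOR}
\label{s:xor}

We now give the details of the opening example.

\begin{claim}
\label{c:xor}
The function $x\oplus y$ on $n$-bit strings has an AM protocol of cost $3n/2+O(\sqrt n\log n)$ with error $1/8$.
\end{claim}
\begin{proof}
Let $h=\lceil4\sqrt n\log(n+1)\rceil+4$. The coins are a uniform $w\in\zo^n$ and a uniform linear map $H:\F_2^n\to\F_2^h$. Merlin sends a color $z\in\zo^n$, for which the size of $A=\{i:z_i=w_i\}$ must be within $2\sqrt n$ of $n/2$. He also sends the bits $x_i$ for $i\in A$, and the vector $Hx$. Alice checks these values. Using them, Bob checks that $y_i=x_i\oplus z_i$ for $i\in A$, and that $Hy=Hx\oplus Hz$. The cost is as stated.

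By Chebyshev's inequality, with probability at least $15/16$ the number of agreements between $x\oplus y$ and $w$ is within $2\sqrt n$ of $n/2$. There are at most $(n+1)^{4\sqrt n}$ nonzero vectors of weight at most $4\sqrt n$, so with probability at least $15/16$ none of them is in the kernel of $H$. Suppose that both events occur. Then the truthful message is accepted. In any accepted message, $z$ is right on $A$, and each wrong position is a further agreement between $x\oplus y$ and $w$. So $z\oplus x\oplus y$ has weight at most $4\sqrt n$. It lies in the kernel of $H$, and hence it is zero.
\end{proof}

By Theorem~\ref{t:rz}, this protocol has thickness at least $2^{n/2-o(n)}$. It shows that the term $\log\rho$ in that theorem cannot be removed, even if we require, as we do here, that every accepted message gives the right answer.

\begin{thebibliography}{GPW18}

\bibitem[AMS12]{AMS12}
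N.~Alon, A.~Moitra, and B.~Sudakov.
Nearly complete graphs decomposable into large induced matchings and their applications.
In \emph{Proc.\ STOC}, 2012. arXiv:1111.0253.

\bibitem[AW09]{AW09}
S.~Aaronson and A.~Wigderson.
Algebrization: a new barrier in complexity theory.
\emph{ACM Transactions on Computation Theory}, 1(1), 2009.

\bibitem[BT15]{BT15}
E.~Blais and L.-Y.~Tan.
Approximating Boolean functions with depth-2 circuits.
\emph{SIAM Journal on Computing}, 44(6), 2015.

\bibitem[CQW26]{CQW26}
Y.~Cao, H.~Qi, and H.~Wang.
Separating $\mathsf{PH}^{cc}$ from $\mathsf{PSPACE}^{cc}$ via Walsh-Hadamard rigidity.
arXiv:2612.21418, 2026.

\bibitem[CS16]{CS16}
G.~Cohen and I.~Shinkar.
The complexity of DNF of parities.
In \emph{Proc.\ ITCS}, 2016.

\bibitem[CW19]{CW19}
L.~Chen and R.~Wang.
Classical algorithms from quantum and Arthur-Merlin communication protocols.
In \emph{Proc.\ ITCS}, 2019. arXiv:1811.07515.

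\bibitem[ER22]{ER22}
M.~Ezra and R.~D.~Rothblum.
Small circuits imply efficient Arthur-Merlin protocols.
In \emph{Proc.\ ITCS}, 2022. ECCC TR21-127.

\bibitem[FF93]{FF93}
J.~Feigenbaum and L.~Fortnow.
Random-self-reducibility of complete sets.
\emph{SIAM Journal on Computing}, 22(5), 1993.

\bibitem[Gav21]{Gav21}
D.~Gavinsky.
The layer complexity of Arthur-Merlin-like communication.
\emph{Theory of Computing}, 17, 2021. arXiv:1811.04010.

\bibitem[GPW16]{GPW16}
M.~G\"o\"os, T.~Pitassi, and T.~Watson.
Zero-information protocols and unambiguity in Arthur-Merlin communication.
\emph{Algorithmica}, 76(3), 2016.

\bibitem[GPW18]{GPW18}
M.~G\"o\"os, T.~Pitassi, and T.~Watson.
The landscape of communication complexity classes.
\emph{Computational Complexity}, 27(2):245--304, 2018.

\bibitem[GS86]{GS86}
S.~Goldwasser and M.~Sipser.
Private coins versus public coins in interactive proof systems.
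In \emph{Proc.\ STOC}, 1986.

\bibitem[HIV22]{HIV22}
X.~Huang, P.~Ivanov, and E.~Viola.
Affine extractors and AC0-Parity.
In \emph{Proc.\ APPROX/RANDOM}, pages 9:1--9:14, 2022.

\bibitem[Imm88]{Imm88}
N.~Immerman.
Nondeterministic space is closed under complementation.
\emph{SIAM Journal on Computing}, 17(5), 1988.

\bibitem[Kla03]{Kla03}
H.~Klauck.
Rectangle size bounds and threshold covers in communication complexity.
In \emph{Proc.\ CCC}, pages 118--134, 2003.

\bibitem[Kla11]{Kla11}
H.~Klauck.
On Arthur Merlin games in communication complexity.
In \emph{Proc.\ CCC}, pages 189--199, 2011.

\bibitem[KN97]{KN97}
E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem[KT26]{KT26}
Kominers and Thaler.
Preprint, 2026, Theorem 1.4. Cited here as reported in~\cite[Section 1.1]{Wun26}.

\bibitem[RZ19]{RZ19}
A.~Romashchenko and M.~Zimand.
On a conditional inequality in Kolmogorov complexity and its applications in communication complexity.
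arXiv:1905.00164, 2019.

\bibitem[Sze88]{Sze88}
R.~Szelepcs\'enyi.
The method of forced enumeration for nondeterministic automata.
\emph{Acta Informatica}, 26, 1988.

\bibitem[Wun26]{Wun26}
H.~Wunderlich.
Inner product is hard for randomized PP protocols.
arXiv:2612.35214, 2026.

\end{thebibliography}

\end{document}
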